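\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Predictive inference for time series:\\ at how many time scales can split conformal fail?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction often covers well on time series. The usual explanation is that dependence dies out within the calibration window. We give an explanation that needs no decay of dependence. Let $\Delta_j$ be the largest coverage error of the unmodified method, over all nominal levels and all calibration sizes between $2^j$ and $2^{j+1}$. For every stationary score process, we prove that
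\[\textstyle\sum_{j\ge0}\Delta_j^{4/3}\le C(1+I),\]
where $C$ is universal and $I$ is the relative entropy per observation between the ranks of the scores and uniformly random ranks. For scores with $K$ possible values, $I\le\log K$. For residual scores under Gaussian noise, $I$ is at most logarithmic in the ratio of forecast error to noise, whatever the memory of the data or of the predictor. Dependence can therefore spoil coverage at only boundedly many time scales. Averaging the error over nominal levels improves the exponent to $1$, and both exponents are optimal. We also remove stationarity for time-averaged coverage: on every sequence of $K$-valued scores, rolling split conformal covers with frequency at least $1-\alpha-\eps$ at all but $O(\eps^{-4/3}\log K)$ dyadic scales.
\end{abstract}

\section{Introduction}

Split conformal prediction \citep{papadopoulos,vovk} turns any forecast into a prediction set by taking a quantile of recent errors. Its coverage guarantee requires exchangeability, but it is routinely applied to time series, and it often works. \citet{bp} asked why. They showed that for stationary $\beta$-mixing data and a pretrained, memoryless score, $n$ calibration points lose at most $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$ in coverage.

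This accounts for windows much longer than the memory of the process. Forecast errors, however, may contain unmodelled seasonality, long memory and slowly changing regimes, so that no available window is long in this sense. It is natural to suspect that such a process could make the method fail at every window length. We show that it cannot, unless its scores are almost perfectly predictable. Each time scale at which coverage fails uses up a definite amount of predictability, and these amounts add across scales.

\subsection{The predictive inference problem}

Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a time series of features and responses, and let
\[S_t=s(Z_t;Z_{t-1},Z_{t-2},\dots)\]
be a real-valued score. The main example is $S_t=|Y_t-\widehat f_t|$, where $\widehat f_t$ is computed from $X_t$ and the past. The memory of $s$ may be infinite. In particular, the predictor may be pretrained, or refitted at every step on a moving window by an arbitrary algorithm. Except in Section~\ref{sec:nonstat}, we assume that $(S_t)$ is stationary, as it is whenever $(Z_t)$ is.

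Write $q_t=q_t^{n,k}$ for the $k$th smallest of $S_{t-n},\dots,S_{t-1}$. With $n$ calibration points, the split conformal set at level $1-\alpha$ is
\begin{equation}\label{eq:set}
\Ch_{n,t}=\big\{y:\ s((X_t,y);Z_{t-1},\dots)\le q_t^{n,k}\big\},\qquad k=\lceil(1-\alpha)(n+1)\rceil,
\end{equation}
where $q_t^{n,n+1}=\infty$. We break ties by attaching an independent uniform variable to each score and comparing lexicographically. This can only shrink the set, so our lower bounds on coverage also hold without tie-breaking.

Under exchangeability the coverage is exactly $k/(n+1)$. We define the coverage error, and its worst value at the $j$th dyadic scale, by
\begin{equation}\label{eq:gap}
g(n,k)=\Pp\{S_0\le q_0^{n,k}\}-\frac{k}{n+1},\qquad
\Delta_j=\max_{2^j\le n<2^{j+1}}\ \max_{1\le k\le n}|g(n,k)|.
\end{equation}
Our question is how large the whole sequence $\Delta_0,\Delta_1,\dots$ can be.

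\subsection{A motivating example}\label{sec:example}

Suppose the residuals have the form
\begin{equation}\label{eq:example}
Y_t-\widehat f_t=b_t+\sigma W_t,
\end{equation}
where $W_t$ is standard Gaussian and independent of $b_t$ and of all earlier residuals. Here $b_t$ is the part of the signal that the predictor misses. Assume stationarity and $\E b_t^2\le\sigma^2$, and nothing else. The process $b_t$ could be a sum of seasonal terms with arbitrary periods, or could have arbitrarily long memory.

The residuals need not be mixing. However large $n$ is, $b_t$ may drift throughout the calibration window, so we should not expect a bound on $g(n,k)$ that vanishes uniformly as $n\to\infty$. Nevertheless, our results show that $\sum_j\Delta_j^{4/3}$ is bounded by a universal constant for the absolute residual score. The process determines which scales have error above $\eps$, but there are only $O(\eps^{-4/3})$ of them.

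\subsection{Related work}

\paragraph{Coverage of split conformal under dependence.}
The closest work is that of \citet{bp}, whose switch coefficients sharpen the $\beta$-mixing bounds of \citet{oliveira}. Those coefficients, like the bound of \citet{bcrt}, are total variation distances between long stretches of the series. \citet{ramos} and \citet{halkiewicz} give further results under weak dependence. \citet{zhaia,zhaib} replace mixing by decay of functional dependence measures, which allows some long-memory processes; they leave rolling refits and nonstationary series open. These results concern one calibration size at a time. Ours constrain all sizes jointly, and assume no rate at which dependence decays.

\paragraph{Guarantees for arbitrary sequences.}
Adaptive conformal inference \citep{gibbs} attains time-averaged coverage on every sequence by adjusting the level in response to past errors. \citet{gui} quantify the cost of enforcing such a guarantee. Section~\ref{sec:nonstat} shows that the plain rolling quantile has an approximate guarantee of this kind at most window lengths. The bounded-density case there is the smoothed adversary of online learning \citep{rakhlin}.

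\paragraph{Multiscale arguments.}
The idea that a bounded monotone quantity must be nearly flat at most scales underlies selective prediction \citep{drucker,qiao} and the entropy decrement argument \citep{tao16}. Square-function estimates for ergodic averages \citep{jones} are closely related. We use this idea with permutation entropy \citep{bandt}, together with a frequency envelope \citep{tao01} and the Hardy--Littlewood covering argument. Applied directly, the idea gives square-summable differences between averages over neighbouring blocks. Coverage instead compares a single test point with a threshold that depends on the points just before it. Handling this, and finding the cancellation that gives an exponent below $2$, is the main work of the paper. The power $3/4$ in our bounds arises in much the same way as in the representation of \citet{bahadur}.

\subsection{Contributions and organization}

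\begin{itemize}
\item We bound $\sum_j\Delta_j^{4/3}$ by the information rate of the scores, for every stationary process (Theorem~\ref{thm:main}). Errors averaged over nominal levels are summable with exponent $1$ (Theorem~\ref{thm:avg}).
\item We construct processes that undercover at every calibration size in a long range (Theorem~\ref{thm:lower}). They show that both exponents are optimal. They also show that, with $N$ past scores, the minimax coverage loss over random choices of a window between $\sqrt N$ and $N$ has order $(I/\log N)^{3/4}$.
\item We prove a version for realized coverage without stationarity (Theorem~\ref{thm:nonstat}). It applies to any training scheme and to adversarial sequences.
\end{itemize}
Section~\ref{sec:info} defines the information rate, Section~\ref{sec:results} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in Appendix~\ref{app}. Throughout, $C$ is a universal constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

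\section{Quantifying the predictability of the scores}\label{sec:info}

\subsection{The information rate}

Coverage depends only on the ranks of the scores, so we measure dependence through the ranks. Let $\Pi_N$ be the rank vector of $S_1,\dots,S_N$, and let $H$ denote Shannon entropy.

\begin{definition}[The information rate]
Let $D_N=\log N!-H(\Pi_N)$, the relative entropy of $\Pi_N$ with respect to a uniformly random permutation. The information rate of the scores is
\[I=\lim_{N\to\infty}D_N/N\in[0,\infty].\]
For $\tau\ge1$, we write $I_\tau$ for the information rate of the thinned sequence $(S_{\tau t})_{t\in\Z}$.
\end{definition}

The ranks of $a+b$ scores are determined by the ranks within the first $a$, the ranks within the last $b$, and one of $\binom{a+b}{a}$ interleavings. Hence $D_{a+b}\ge D_a+D_b$, and the limit exists.

Exchangeable scores have $I=0$. If scores at least $\tau$ steps apart are mutually independent, then $I_\tau=0$. Because $I$ is measured per observation, it can be small even when long stretches of the series are nearly singular with respect to every exchangeable law.

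\subsection{Connection to forecast accuracy}

\begin{proposition}\label{prop:info}
For every distribution $\pi$ on $\mathbb R$,
\begin{equation}\label{eq:kl}
I\le\E\,\KL\big(\mathrm{Law}(S_0\mid S_{-1},S_{-2},\dots)\,\|\,\pi\big).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If the scores take at most $K$ values, then $I\le\log K$.
\item[(b)] If $S_t=|Y_t-\widehat f_t|$, and $Y_t$ has density at most $B$ given $X_t$ and the past, then $I\le\log(2eB\,\E S_0)$.
\item[(c)] If $S_t=|Y_t-\widehat f_t|$ and \eqref{eq:example} holds, then $I\le\frac12\log(1+\E b_0^2/\sigma^2)$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{pf:prop}. None of these bounds involves a mixing time or the memory of the predictor. By (b), the rate is finite whenever the response has a bounded conditional density and the forecast has a finite mean absolute error. By (c), a forecast whose mean squared error is one hundred times the noise variance still has $I\le\log 10$.

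\section{Main results}\label{sec:results}

\subsection{Coverage guarantee across time scales}

\begin{theorem}\label{thm:main}
Every stationary score process satisfies
\[\sum_{j\ge0}\Delta_j^{4/3}\le C(1+I).\]
More generally, if $1\le\tau\le n_0$ are powers of two, then
\begin{equation}\label{eq:main}
\sum_{j:\,2^j\ge n_0}\Delta_j^{4/3}\le C\left\{I_\tau+(\tau/n_0)^{1/16}\right\}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{pf:main}. Outside at most $C(1+I)\eps^{-4/3}$ dyadic scales, then, every calibration size gives coverage within $\eps$ of its exchangeable value, at every nominal level. This controls overcoverage as well as undercoverage.

The exponent can be understood as follows. Suppose that the empirical distributions of neighbouring windows differ by about $h$. This uses about $h^2$ of the information rate, and different scales use different parts of it. For a fixed threshold, stationarity would cancel the effect on coverage exactly. What survives is the discrepancy on the interval over which the quantile moves. That interval has mass about $h$, so the discrepancy on it is about $h\sqrt h$. An error $\Delta\approx h^{3/2}$ thus costs $h^2\approx\Delta^{4/3}$.

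The theorem does not identify the exceptional scales, but a random choice is likely to miss them. Applying Jensen's inequality to \eqref{eq:main} with $\tau=1$ gives the following.

\begin{corollary}\label{cor:random}
Suppose $N\ge2$ past scores are available. Draw $n$ uniformly from the powers of two in $[\sqrt N,N]$, independently of the data. Then
\[\left|\Pp\{Y_0\in\Ch_{n,0}\}-(1-\alpha)\right|\le C\left(\frac{I+N^{-1/32}}{\log N}\right)^{3/4}.\]
\end{corollary}

\subsection{A faster rate on average over levels}

An error as large as $h^{3/2}$ requires the dependence to concentrate near one particular quantile. Averaging over quantiles removes this effect. Let
\[\bar\Delta_j=\max_{2^j\le n<2^{j+1}}\frac1n\sum_{k=1}^n|g(n,k)|.\]

\begin{theorem}\label{thm:avg}
For every stationary score process and all powers of two $1\le\tau\le n_0$,
\[\sum_{j:\,2^j\ge n_0}\bar\Delta_j\le C\left\{I_\tau+(\tau/n_0)^{1/16}\right\}.\]
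\end{theorem}

The proof is in Section~\ref{pf:avg}. For the random window of Corollary~\ref{cor:random}, the absolute coverage error averaged over $\alpha$ is therefore $O((1+I)/\log N)$.

\subsection{Matching lower bounds}

The cyclic sequence on $K$ states used by \citet{bp} has $I\le\log K$, and fails by a constant at every $n\le K/4$. So the linear dependence on $I$ is necessary. The next result shows that a fixed amount of information can also be spread over arbitrarily many scales, as efficiently as our bounds permit.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For each $\alpha\in(0,1)$ there are $\delta_\alpha,C_\alpha>0$ with the following property. For all $\delta\in(0,\delta_\alpha]$ and $N\ge2$, some stationary score process has $I\le C_\alpha\delta^{4/3}\log N$ and
\[\Pp\{Y_0\in\Ch_{n,0}\}\le1-\alpha-\delta\qquad\text{for every }n\in[\delta^{-4},N].\]
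\item[(b)] For all sufficiently small $\delta>0$ and all $N\ge2$, some stationary score process has $I\le C\delta\log N$ and
\[\Pp\{Y_0\in\Ch_{n,0}\}\le1-\alpha-\delta\qquad\text{for every }n\in[\delta^{-6},N]\text{ and }\alpha\in[0.1,0.4].\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:lower}. Fix $I_*>0$, take $\delta=(I_*/(C_\alpha\log N))^{3/4}$ in part (a), and let $N\to\infty$. The information rate stays at most $I_*$, while $\sum_j\Delta_j^p\to\infty$ for every $p<4/3$. No finite function of $I_*$ can therefore bound this sum over the class $I\le I_*$. Part (b) rules out exponents below $1$ in Theorem~\ref{thm:avg} in the same way.

For large $N$, the process in part (a) undercovers at every $n\in[\sqrt N,N]$. Hence no distribution over these window lengths improves the order $(I_*/\log N)^{3/4}$ in Corollary~\ref{cor:random}, even if it is chosen with knowledge of the law of the process.

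\subsection{Coverage guarantee for trained scores and nonstationary data}\label{sec:nonstat}

Now let $S_1,\dots,S_N$ have an arbitrary joint law. The predictor may be trained once on an adjacent block, or updated in any manner, and the data may react to earlier predictions. We run \eqref{eq:set} along the sequence and record its realized error
\[\widehat g(n,k)=\frac1{N-n}\sum_{t=n+1}^N\mathbf 1\{S_t\le q_t^{n,k}\}-\frac k{n+1}.\]
For $2^{j+2}\le N$, define $\widehat\Delta_j$ from $\widehat g$ as in \eqref{eq:gap}.

\begin{theorem}\label{thm:nonstat}
Suppose $(S_1,\dots,S_N)$ has density $p$ with respect to $\pi^N$, for some distribution $\pi$. With probability at least $1-e^{-N}$,
\[\sum_{j:\,2^{j+2}\le N}\widehat\Delta_j^{4/3}\le C\left\{1+\frac1N\log_+p(S_1,\dots,S_N)\right\},\]
where $\log_+=\max\{\log,0\}$.
\end{theorem}

The proof is in Section~\ref{pf:nonstat}. If each score has density at most $B$ with respect to $\pi$ given the earlier ones, the right side is at most $C(1+\log B)$. This always holds with $B=K$ for scores in a set of size $K$. For such scores we obtain a guarantee with no distributional assumption, and rounding extends it to all bounded sequences.

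\begin{corollary}\label{cor:det}
Let $S_1,\dots,S_N\in[0,1]$ be any deterministic sequence, let $K\ge2$ be an integer, and let $\eps>0$. For all but $C\eps^{-4/3}\log K$ of the indices $j$ with $2^{j+2}\le N$,
\[\frac1{N-n}\sum_{t=n+1}^N\mathbf 1\{S_t\le q_t^{n,k}+1/K\}\ge\frac k{n+1}-\eps\qquad\text{for all }2^j\le n<2^{j+1},\ 1\le k\le n.\]
If the sequence takes at most $K$ values, the term $1/K$ can be omitted.
\end{corollary}

Some limit on precision is needed here, since a strictly increasing sequence is never covered.

\section{Discussion}\label{sec:disc}

Split conformal does not need dependence to decay in order to cover well at most time scales. It is enough that the next score is not too predictable, which noise in the response ensures. The total coverage error over all scales is then bounded, with optimal exponent $4/3$ at a fixed level and $1$ on average over levels.

The results have limits. The constants have not been optimized, and the worst-case rate in $N$ is logarithmic, necessarily so by Theorem~\ref{thm:lower}. When the process is known to mix quickly, the bound of \citet{bp} is much sharper at a given $n$. For a predictor trained once on an adjacent block, we control coverage averaged over time, not at a prescribed time.

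Two questions remain. One is whether the exceptional scales can be detected well enough to choose the window from the data. The other is whether similar inequalities hold for weighted conformal prediction \citep{bcrt}, with the decay rate of the weights playing the role of the scale.

\appendix
\section{Proofs}\label{app}

Sections~\ref{pf:main}--\ref{pf:nonstat} prove the theorems. The proposition and the three lemmas used for Theorem~\ref{thm:main} are proved afterwards.

After tie-breaking, the scores are distinct elements of a totally ordered set, and \emph{interval} refers to this order. A \emph{block} is a finite set of consecutive times. For a block $A$, let $\nu_A$ be the empirical distribution of $(S_t)_{t\in A}$. Write $\mu_t=\nu_{[t-n,t)}$ and $Q_t=(-\infty,q_t]$, so that $\mu_t(Q_t)=k/n$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

It suffices to prove \eqref{eq:main} when $I_\tau<\infty$. In this proof, the next one, and the proofs of Lemmas~\ref{lem:ent}--\ref{lem:crowd}, $D_N$ refers to the thinned sequence. For $i\ge0$, set
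\[s_i=\tau2^i,\qquad d_i=2^{-i}D_{2^i},\qquad e_i=d_{i+1}-d_i.\]
Then $e_i\ge0$ and $\sum_ie_i=I_\tau$. Define
\[\eps_j=2^{-j/16}+\sum_{i\ge0}2^{-|i-j|/8}e_i,\qquad \kappa_j=\max_{0\le i<j}\frac{d_j-d_i}{j-i},\qquad\kappa_0=0.\]
We will show that, for $s_j\le n<s_{j+1}$ and $1\le k\le n$,
\begin{equation}\label{eq:local}
|g(n,k)|\lesssim\eps_j^{3/4}+\min\{1,\kappa_j\}.
\end{equation}

To see that this suffices, first note that
\begin{equation}\label{eq:envsum}
\sum_{j:\,s_j\ge n_0}\eps_j\lesssim I_\tau+(\tau/n_0)^{1/16}.
\end{equation}
Next, take any finite set of indices with $\kappa_j>\lambda$. For its largest element $j$, choose $i<j$ with $d_j-d_i>\lambda(j-i)$, discard the indices in $(i,j]$, and repeat. The ranges $(i,j]$ so obtained are disjoint and cover the set. Thus $\#\{j:\kappa_j>\lambda\}\le I_\tau/\lambda$, and
\[\sum_j\min\{1,\kappa_j\}^{4/3}\le\int_0^1\tfrac43\lambda^{1/3}\,\frac{I_\tau}\lambda\,d\lambda=4I_\tau.\]
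Together with \eqref{eq:local} and \eqref{eq:envsum}, this gives \eqref{eq:main}.

\paragraph{Three lemmas.}
Let $\mathcal U_m$ be the class of unions of at most $m$ intervals, and let $\phi(x,y)=x\log(x/y)-x+y$. The function $\phi$ is jointly convex, and
\begin{equation}\label{eq:phi}
\phi(x,y)\ge(\sqrt x-\sqrt y)^2,\qquad\phi(x,y)\ge\lambda x-e^\lambda y\quad(\lambda\in\mathbb R).
\end{equation}

\begin{lemma}\label{lem:ent}
Let $a,b,m$ be positive integers. If $A,A'$ are adjacent blocks, in either order, of lengths $\tau a$ and $\tau b$, then
\[\E\sup_{U\in\mathcal U_m}\phi\big(\nu_A(U),\nu_{A\cup A'}(U)\big)\le\frac{D_{a+b}-D_a-D_b+(2m+1)\log(a+b+1)}a.\]
\end{lemma}

From now on, fix $j$ and $n\in[s_j,s_{j+1})$. Put $m=\lceil2^{j/4}\rceil$ and
\[\rho(\nu,\nu')=\sup_{U\in\mathcal U_m}\left|\sqrt{\nu(U)}-\sqrt{\nu'(U)}\right|.\]
This is a pseudometric bounded by $1$, its square is convex in each argument, and $|\nu(U)-\nu'(U)|\le2\rho(\nu,\nu')$ for $U\in\mathcal U_m$.

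\begin{lemma}\label{lem:chain}
Let $r\ge1$. If two blocks $A,A'$ have lengths at least $n/r$ and lie in a common block of length at most $2rn$, then $\E\rho(\nu_A,\nu_{A'})^2\lesssim r^{1/8}\eps_j$.
\end{lemma}

The third lemma limits how often scores fall in the range swept by the moving quantile.

\begin{lemma}\label{lem:crowd}
Let $A$ be a block of length $s_i$, where $j/2\le i\le j$, and let $J(A)=(\min_{t\in A}q_t,\max_{t\in A}q_t]$. Then $\mu_t(J(A))\le2s_i/n$ for all $t\in A$, and
\[\E\,\nu_A(J(A))\lesssim\kappa_j+2^{-(j-i)/2}.\]
\end{lemma}

\paragraph{Step 1: a decomposition over scales.}
Let $\xi_t=\delta_{S_t}-\mu_t$, where $\delta_x$ is a point mass. Then
\begin{equation}\label{eq:center}
|g(n,k)-\E\xi_0(Q_0)|\le1/n.
\end{equation}
For a block $A$ of length $s_i$, put
\[\xi_A=\frac1{s_i}\sum_{t\in A}\xi_t,\qquad\Gamma_i=\frac1{s_i}\sum_{t\in A}\E\,\xi_A(Q_t).\]
By stationarity, $\Gamma_i$ does not depend on the position of $A$. Write $s=s_i$, $A=[0,s)$ and $A'=[s,2s)$. Every bilinear pairing satisfies
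\[\tfrac12\langle x,y\rangle+\tfrac12\langle x',y'\rangle-\big\langle\tfrac{x+x'}2,\tfrac{y+y'}2\big\rangle=\tfrac14\langle x-x',y-y'\rangle.\]
Apply this to the measures $\xi_A,\xi_{A'}$ and the averages of $\mathbf 1_{Q_t}$ over $A,A'$. With $J_t$ denoting the interval $Q_t\triangle Q_{t+s}$, we obtain
\begin{equation}\label{eq:incr}
|\Gamma_i-\Gamma_{i+1}|\le\frac1{4s}\sum_{t\in A}\E\left|(\xi_A-\xi_{A'})(J_t)\right|.
\end{equation}

We express $\xi_A-\xi_{A'}$ through differences of block distributions. If $i<j$, then $s\le n/2$, and
\begin{align}
\mu_{v+s}-\mu_v&=\frac sn\big(\nu_{[v,v+s)}-\nu_{[v-n,v-n+s)}\big),\label{eq:slide}\\
\xi_A-\xi_{A'}&=(\nu_A-\nu_{A'})+\frac1n\sum_{v\in A}\big(\nu_{[v,v+s)}-\nu_{[v-n,v-n+s)}\big).\label{eq:small}
\end{align}
For $i\ge j$, we sum the identity $\xi_t=n^{-1}\sum_{\ell=1}^n(\delta_{S_t}-\delta_{S_{t-\ell}})$ over $t$ to get
\begin{equation}\label{eq:large}
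\xi_{[v,v+s)}=\frac1{sn}\sum_{\ell=1}^n\ell\,\big(\nu_{[v+s-\ell,v+s)}-\nu_{[v-\ell,v)}\big).
\end{equation}
In particular, $|\Gamma_i|\le n/s_i\to0$ as $i\to\infty$.

Finally, let $P,P'$ be blocks, and let $R$ be the largest $\rho$-distance among $\nu_P,\nu_{P'},\mu_t,\mu_{t+s}$. Since $\mu_t(Q_t)=\mu_{t+s}(Q_{t+s})$,
\begin{equation}\label{eq:mass}
\mu_t(J_t)=|(\mu_t-\mu_{t+s})(Q_{t+s})|\le2R.
\end{equation}
Both $\sqrt{\nu_P(J_t)}$ and $\sqrt{\nu_{P'}(J_t)}$ are therefore at most $\sqrt{2R}+R$, and they differ by at most $R\le1$. Hence
\begin{equation}\label{eq:key}
\E|(\nu_P-\nu_{P'})(J_t)|\le5\,\E R^{3/2}\le5\,(\E R^2)^{3/4}.
\end{equation}

\paragraph{Step 2: long blocks.}
Let $i\ge j$. Insert \eqref{eq:large}, with $v=0$ and $v=s$, into \eqref{eq:incr}. All blocks involved lie in $[-n,2s)$, whose length is at most $4s$. For the $\ell$th term, apply \eqref{eq:key} and Lemma~\ref{lem:chain} with $r=\max\{2s/n,n/\ell\}$. This gives
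\begin{equation}\label{eq:long}
|\Gamma_i-\Gamma_{i+1}|\lesssim\frac{\eps_j^{3/4}}{sn}\sum_{\ell=1}^n\ell\max\{2s/n,n/\ell\}^{3/32}\lesssim(n/s_i)^{29/32}\eps_j^{3/4}.
\end{equation}

\paragraph{Step 3: the shortest blocks.}
Let $\gamma=\kappa_j+2^{-j/4}$. Since $2^{-j/4}\le\eps_j^{3/4}$, the bound \eqref{eq:local} is trivial if $\gamma\ge1$. Otherwise, put $i_0=j-\lfloor2\log_2(1/\gamma)\rfloor$. Then
\[j/2\le i_0\le j,\qquad\gamma\le2^{-(j-i_0)/2}\le\sqrt2\,\gamma.\]
Let $A$ have length $s_{i_0}$. The difference $\E\xi_0(Q_0)-\Gamma_{i_0}$ is the average over $t,t'\in A$ of $\E[\xi_t(Q_t)-\xi_t(Q_{t'})]$. Since $Q_t\triangle Q_{t'}\subseteq J(A)$, Lemma~\ref{lem:crowd} gives
\begin{equation}\label{eq:short}
|\E\xi_0(Q_0)-\Gamma_{i_0}|\le\E\nu_A(J(A))+2s_{i_0}/n\lesssim\gamma.
\end{equation}

\paragraph{Step 4: intermediate blocks.}
Let $i_0\le i<j$, with $s,A,A'$ as in Step 1. Put $r=n/s$ and $h=(r^{1/8}\eps_j)^{1/2}$. Every block in this step has length at least $s$ and lies in $[-n,2s)$. By Lemma~\ref{lem:chain}, each pair of them satisfies $\E\rho^2\lesssim h^2$.

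By \eqref{eq:key}, the sum over $v$ in \eqref{eq:small} contributes at most $Ch^{3/2}/r$ to \eqref{eq:incr}. For the remaining term, let $A^*=A\cup A'$. We have
\[|(\nu_A-\nu_{A'})(J_t)|\le2\rho(\nu_A,\nu_{A'})\sqrt{\nu_{A^*}(J_t)},\]
so its expectation is at most $Ch\,(\E\nu_{A^*}(J_t))^{1/2}$.

We bound $\E\nu_{A^*}(J_t)$ in two ways. By \eqref{eq:slide} and the equality in \eqref{eq:mass}, $\E\mu_t(J_t)\lesssim h/r$. Thus
\[\E\nu_{A^*}(J_t)\le2\,\E\mu_t(J_t)+2\,\E\rho(\nu_{A^*},\mu_t)^2\lesssim h/r+h^2.\]
Also $J_t\subseteq J(A^*)$, and $\kappa_j\le\gamma\le2^{-(j-i)/2}$, so Lemma~\ref{lem:crowd} gives $\E\nu_{A^*}(J_t)\lesssim r^{-1/2}$. Because $\min\{h^2,r^{-1/2}\}\le hr^{-1/4}$, the two bounds imply $\E\nu_{A^*}(J_t)\lesssim hr^{-1/4}$. Therefore
\begin{equation}\label{eq:mid}
|\Gamma_i-\Gamma_{i+1}|\lesssim h^{3/2}r^{-1/8}=(s_i/n)^{1/32}\eps_j^{3/4}.
\end{equation}

The bounds \eqref{eq:long} and \eqref{eq:mid} decay geometrically in $|i-j|$, and $\Gamma_i\to0$. Hence $|\Gamma_{i_0}|\lesssim\eps_j^{3/4}$. Combining this with \eqref{eq:center} and \eqref{eq:short} proves \eqref{eq:local}.\qed

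\subsection{Proof of Theorem~\ref{thm:avg}}\label{pf:avg}

Keep the notation above, with a superscript to show dependence on $k$. By \eqref{eq:envsum}, it suffices to prove $n^{-1}\sum_k|g(n,k)|\lesssim\eps_j$.

We first improve \eqref{eq:key} on average over $k$. Define the integer
\[w=n\sup_x|(\mu_t-\mu_{t+s})(-\infty,x]|.\]
If $k'\ge k+w$, the $k$th order statistic of either window is at most the $k'$th of either window, so $J_t^k$ and $J_t^{k'}$ are disjoint. Divide $\{1,\dots,n\}$ into residue classes modulo $\max\{w,\lceil n/m\rceil\}$. Each class indexes at most $m$ disjoint intervals. Grouping them by the sign of $(\nu_P-\nu_{P'})(J_t^k)$ shows that the absolute values of these terms sum to at most $4\rho(\nu_P,\nu_{P'})$. As $m\le n$, it follows that
\begin{equation}\label{eq:keyavg}
\frac1n\sum_{k=1}^n|(\nu_P-\nu_{P'})(J_t^k)|\le4\rho(\nu_P,\nu_{P'})\,\frac wn+\frac8m.
\end{equation}

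We always have $w/n\le2\rho(\mu_t,\mu_{t+s})$. For $i<j$, \eqref{eq:slide} gives the further bound
\[w/n\le2(s/n)\,\rho(\nu_{[t,t+s)},\nu_{[t-n,t-n+s)}).\]
Average \eqref{eq:incr} over $k$, and apply \eqref{eq:keyavg} to each term of \eqref{eq:small} or \eqref{eq:large}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:chain}, with the same values of $r$ as before, yield
\[\frac1n\sum_k|\Gamma^k_i-\Gamma^k_{i+1}|\lesssim
\begin{cases}(s_i/n)^{7/8}\eps_j+1/m,&0\le i<j,\\ (n/s_i)^{7/8}\eps_j+n/(s_im),&i\ge j.\end{cases}\]
Summing over $i$ gives $n^{-1}\sum_k|\Gamma_0^k|\lesssim\eps_j+(j+1)/m\lesssim\eps_j$.

If $|t-t'|<\tau$, the numbers of scores below a given point in the two windows differ by at most $\tau$. That point therefore lies in $Q_t^k\triangle Q_{t'}^k$ for at most $\tau$ values of $k$. Arguing as in Step 3, we get
\[\frac1n\sum_k|\E\xi_0(Q_0^k)-\Gamma_0^k|\le2\tau/n\lesssim\eps_j.\]
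Together with \eqref{eq:center}, this finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We construct the scores directly; one may take $Y_t=S_t$ and $s(x,y)=y$. Let $\psi:[0,1]\to[0,\infty)$ vanish at both endpoints and be $\eta$-Lipschitz, with $\eta<1$. Then
\[G_\omega(x)=x+\omega\psi(x),\qquad\omega\in\{-1,1\},\]
are strictly increasing distribution functions whose average is uniform.

Fix $J\ge1$ and draw an offset $\Theta$ uniformly from $\{0,\dots,2^J-1\}$. The \emph{level-$i$ blocks} are $\Theta+2^il+[0,2^i)$, for $l\in\Z$. Give each block of each level $1,\dots,J$ an independent fair sign, and let $\omega_t^i$ be the sign of the level-$i$ block containing $t$. Starting from independent uniform variables $V_t^0$, define
\[V_t^i=G_{\omega_t^i}^{-1}(V_t^{i-1}),\qquad S_t=V_t^J.\]
The process is stationary. By induction, each $V_t^i$ is uniform, even given $\Theta$ and the signs at levels above $i$.

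Given $\Theta$ and all signs, the scores are independent, and $S_t$ has distribution function $G_{\omega_t^1}\circ\dots\circ G_{\omega_t^J}$. Its log-density evaluated at $S_t$ is $\sum_i\log G'_{\omega^i_t}(V_t^i)$. Given only $\omega_t^i$, the variable $V_t^i$ has distribution function $G_{\omega_t^i}$. Using $\log x\le x-1$, each summand thus has expectation at most $\int\psi'^2$. Convexity of relative entropy and data processing give
\begin{equation}\label{eq:cost}
I\le J\int_0^1\psi'(x)^2\,dx.
\end{equation}

\begin{lemma}\label{lem:lower}
There are universal constants $M\ge2$ and $\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Put $u=1-\alpha$ and $a=\psi(u)$. Suppose that $a\ge\eta^2$, that $\max\psi\le5a$, and that $\psi$ has slope $-\eta$ throughout $[u-Ma,u+Ma]\subseteq[0,1]$. Then the coverage is at most $u-a\eta/20$ for every $n\in[2\eta^{-12},2^J]$.
\end{lemma}

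We first deduce the theorem, with $J=\lceil\log_2N\rceil$.

For (a), take $\eta=(20\delta)^{1/3}$ and $a=\eta^2$. Set $\psi(x)=a-\eta(x-u)$ for $|x-u|\le Ma$, and interpolate linearly to zero at $0$ and $1$. For $\delta$ small enough in terms of $\alpha$, the two outer slopes have magnitude at most $3a/\min\{u,1-u\}\le\eta$, and the lemma applies. The loss is at least $a\eta/20=\delta$, and $2\eta^{-12}\le\delta^{-4}$. Moreover,
\[\int\psi'^2\le2Ma\eta^2+\frac{9a^2}{\min\{u,1-u\}^2},\]
which is a constant depending on $\alpha$ times $\delta^{4/3}$. Now use \eqref{eq:cost}.

For (b), take $\eta=(200\delta)^{1/2}$ and $\psi(x)=\eta\min\{x,1-x\}$. For small $\delta$, the lemma applies at every $u\in[0.6,0.9]$, with $a=\eta(1-u)\ge\eta/10$. The loss is at least $\eta^2/200=\delta$, while $2\eta^{-12}\le\delta^{-6}$ and $I\le J\eta^2$.\qed

\subsubsection{Proof of Lemma~\ref{lem:lower}}

Implicit constants here do not depend on $M$. Choose $j$ with $2^{j-1}<n\le2^j$. Put $\Lambda=\lceil12\log_2(1/\eta)\rceil$ and $i_0=j-\Lambda\ge0$. A bar denotes an average over the window $t\in[-n,0)$.

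\paragraph{Removing distant levels.}
Let $T$ be the highest level $i\le J$ at which the times $-n,\dots,0$ do not lie in one block. It is a function of $\Theta$, with $T\ge j-1$ and $\Pp\{T\ge j+d\}\le2^{-d}$ for $d\ge0$. Hence $T_*=T-j+3$ satisfies $\E T_*^2\lesssim1$, and the event $\mathcal E=\{T\le j+\Lambda\}$ has probability at least $1-\eta^{12}$.

Levels above $T$ apply the same increasing map to all $n+1$ scores, so we may replace these scores by $V_t^T$. Condition on $\Theta$ and the signs at levels above $i_0$, and suppose $\mathcal E$ holds. The variables $V_t^T$ are then independent across level-$i_0$ blocks, with distribution functions
\[F_t=G_{\omega_t^{i_0+1}}\circ\dots\circ G_{\omega_t^T}.\]
There are at most $2\Lambda$ factors, so the slopes of $F_t$ lie in $[1/2,2]$ for small $\eta$.

Define $x_*$ and $x_+$ by $\bar F(x_*)=u$ and $\bar F(x_+)=u+\eta^4<1$. The empirical distribution function of the window at $x_+$ has conditional mean $u+\eta^4$ and variance at most $2^{i_0}/n\le2\eta^{12}$. Since $k/n\le u+2/n\le u+\eta^4/2$, Chebyshev's inequality shows that the conformal quantile exceeds $x_+$ with probability at most $8\eta^4$. Also $F_0(x_+)\le F_0(x_*)+4\eta^4$. Therefore
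\begin{equation}\label{eq:fluid}
\Pp\{S_0\le q_0\}\le u+\E\big[(F_0(x_*)-u)\mathbf 1_{\mathcal E}\big]+O(\eta^4).
\end{equation}

\paragraph{Expanding around the quantile.}
Extend $\psi$ by zero, and let $\theta(z)=(\psi(u+az)-a)/(a\eta)$. This function is $1$-Lipschitz and equals $-z$ on $[-M,M]$. In the coordinate $z=(x-u)/a$, the map $G_\omega$ becomes
\[z\mapsto z+\omega+\eta\,\omega\,\theta(z),\]
and it moves each point by at most $5$. Let $f_t$ and $z_*$ denote $F_t$ and $x_*$ in this coordinate. Sums over levels below range over $(i_0,T]$, and $\Omega_t=\sum_i\omega_t^i$.

Since $\bar f(z_*)=0$, we have $z_*=O(\Lambda)$ on $\mathcal E$. The input $z_t^i$ to the level-$i$ map in the evaluation of $f_t(z_*)$ is thus also $O(\Lambda)$. Iterating the displayed map gives
\[f_t(z_*)=z_*+\Omega_t+\eta\sum_i\omega_t^i\theta(z_t^i),\qquad z_t^i=z_*+\sum_{l>i}\omega_t^l+O(\eta\Lambda^2).\]
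Averaging the first identity over the window gives $z_*=-\bar\Omega+O(\eta\Lambda^2)$. Define
\[\zeta_t^i=\sum_{l>i}\omega_t^l-\bar\Omega,\qquad y_t^i=\omega_t^i\,\theta(\zeta_t^i).\]
Then $z_t^i=\zeta_t^i+O(\eta\Lambda^2)$, and on $\mathcal E$ we obtain
\begin{equation}\label{eq:expand}
\frac{F_0(x_*)-u}a=f_0(z_*)-\bar f(z_*)=\Omega_0-\bar\Omega+\eta\sum_i(y_0^i-\bar y^i)+O(\eta^2\Lambda^3).
\end{equation}

\paragraph{Averaging over the signs.}
Now condition only on $\Theta$. The term $\Omega_0-\bar\Omega$ has mean zero. For $-n\le t\le0$, let $w_t^i$ be the fraction of the window lying in the level-$i$ block of $t$. Then
\[w_t^i\le c_i:=\min\{1,2^{i-j+1}\},\qquad\operatorname{Var}(\bar\Omega)\le\sum_ic_i\le T_*.\]
We can write $\zeta_t^i=\zeta'-w_t^i\omega_t^i$, where $\zeta'$ is centered, independent of $\omega_t^i$, and has variance at most $2(T-i)+2T_*$. Hence
\[\E[y_t^i\mid\Theta]=\tfrac12\,\E\big[\theta(\zeta'-w_t^i)-\theta(\zeta'+w_t^i)\mid\Theta\big].\]
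The difference inside the expectation equals $2w_t^i$ when $|\zeta'|\le M-1$, and its magnitude is always at most $2w_t^i$. By Chebyshev's inequality,
\[\sum_i\big|\E[y_t^i\mid\Theta]-w_t^i\big|\lesssim M^{-2}\sum_ic_i(T-i+T_*)\lesssim T_*^2/M^2.\]
Let $\Sigma=\sum_i(w_0^i-\bar w^i)$. Since $|\Sigma|\le T_*$, Cauchy--Schwarz gives $\E|\Sigma|\mathbf 1_{\mathcal E^c}\lesssim\eta^6$. Combining \eqref{eq:fluid} and \eqref{eq:expand}, and using $\eta^4\le a\eta^2$, we find
\begin{equation}\label{eq:almost}
\Pp\{S_0\le q_0\}\le u+a\eta\left\{\E\Sigma+O(M^{-2})+O(\eta\Lambda^3)\right\}.
\end{equation}

\paragraph{Averaging over the offset.}
For $i>T$ all the $w_t^i$ equal $1$, so the sum defining $\Sigma$ may be extended to $i_0<i\le J$. Two times at distance $\ell$ share a level-$i$ block with probability $r_i(\ell)=(1-\ell/2^i)_+$. Therefore
\[\E(w_0^i-\bar w^i)=\frac1n\sum_{\ell=1}^nr_i(\ell)-\frac1{n^2}\sum_{t,t'=1}^nr_i(|t-t'|).\]
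This is nonpositive, because $r_i$ is nonincreasing and, for each $t$, the sorted distances $|t-t'|$ are termwise at most $1,\dots,n$. For $i=j$ it equals
\[-2^{-j}\left(\frac{n+1}2-\frac{n^2-1}{3n}\right)\le-\frac n{6\cdot2^j}\le-\frac1{12}.\]
Thus $\E\Sigma\le-1/12$. Choosing $M$ large and then $\eta_0$ small in \eqref{eq:almost} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:nonstat} and Corollary~\ref{cor:det}}\label{pf:nonstat}

We may assume $N\ge4$. Let $\mathcal B=\sum_j\widehat\Delta_j^{4/3}$. For each $j$, record the first pair $(n,k)$ attaining $\widehat\Delta_j$, together with the number of times it covers. The resulting list $\Xi$ is a function of the ranks and determines $\mathcal B$. It takes at most $N^{3\log_2N}\le e^{C_1N}$ values, for a universal $C_1$.

Let $\mathbb Q$ be the law under which the scores are iid from $\pi$, so that the ranks are uniform. Fix a value of $\Xi$, and write its $\mathbb Q$-probability as $e^{-Nx}$. Condition $N$ iid uniform variables on producing this value; their joint density is then at most $e^{Nx}$. Concatenate independent copies of this vector and shift by a uniform offset in $\{0,\dots,N-1\}$. The resulting process is stationary. Any $\ell$ consecutive terms have joint density at most $e^{(\ell+2N)x}$, so its information rate is at most $x$.

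For each recorded pair $(n,k)$, every copy has the same realized error $\widehat g(n,k)$ over its last $N-n$ positions. The error $g$ of the stationary process therefore satisfies
\[\left|g(n,k)-\frac{N-n}N\,\widehat g(n,k)\right|\le\frac nN.\]
As $n\le N/2$, we get $\widehat\Delta_j\le2\Delta_j+2^{j+2}/N$. Theorem~\ref{thm:main} now shows that $\mathcal B\le C_2(1+x)$ at this value of $\Xi$, for a universal $C_2$. A union bound over the values of $\Xi$ gives
\[\mathbb Q\{\mathcal B>C_2(1+x)\}\le e^{C_1N-Nx}\qquad\text{for all }x\ge0.\]
For an integer $y\ge1$, take $x=C_1+3y$ and change measure:
\[\Pp\left\{p(S_1,\dots,S_N)\le e^{Ny},\ \mathcal B>C_2(1+C_1+3y)\right\}\le e^{-2Ny}.\]
These probabilities sum over $y$ to at most $e^{-N}$. Outside their union, take the least $y\ge1$ with $p(S_1,\dots,S_N)\le e^{Ny}$. This proves the theorem.

For the corollary, first suppose that the sequence takes at most $K$ values, and let $\pi$ be uniform on them. Then $p\le K^N$, so some realization of the tie-breaking variables has $\mathcal B\lesssim\log K$. For this realization, at most $C\eps^{-4/3}\log K$ indices have $\widehat\Delta_j>\eps$. Removing the tie-breaking only increases coverage.

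For a general sequence, round each score up to a multiple of $1/K$, which leaves at most $K+1$ values. Rounding commutes with order statistics, so coverage of the rounded score implies $S_t\le q_t^{n,k}+1/K$.\qed

\subsection{Proof of Proposition~\ref{prop:info}}\label{pf:prop}

Under $\pi^N$, the tie-broken ranks are uniform. Data processing and the chain rule give
\[D_N\le\sum_{t=1}^N\E\,\KL\big(\mathrm{Law}(S_t\mid S_1,\dots,S_{t-1})\,\|\,\pi\big).\]
By convexity, further conditioning can only increase each term. This proves \eqref{eq:kl}, and allows us to condition on additional variables below.

For (a), take $\pi$ uniform on the possible values. For (b), the conditional density of $S_0$ is at most $2B$. Taking $\pi$ exponential with mean $\E S_0$ gives the bound $\log(2B)+\log\E S_0+1$. For (c), let $v=\sigma^2+\E b_0^2$, and let $\pi$ be the law of $|N(0,v)|$. Conditioning also on $b_0$ and applying data processing to the absolute value, we obtain
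\[I\le\E\,\KL\big(N(b_0,\sigma^2)\,\|\,N(0,v)\big)=\tfrac12\log(v/\sigma^2).\]
\qed

\subsection{Proof of Lemma~\ref{lem:ent}}

First let $\tau=1$. Let $W\subseteq\{1,\dots,a+b\}$ be the set of ranks occupied by $A$ within $A\cup A'$. Since $H(\Pi_{a+b})\le H(\Pi_a)+H(\Pi_b)+H(W)$, the relative entropy of $W$ with respect to a uniform $a$-subset is
\[\log\binom{a+b}a-H(W)\le D_{a+b}-D_a-D_b.\]

A set in $\mathcal U_m$ selects one of at most $(a+b+1)^{2m}$ subsets $R$ of the ranks. Fix such an $R$, and put $y=|R|/(a+b)$ and $X=|W\cap R|/a$. If $W$ is uniform, the Chernoff bound for sampling without replacement \citep[Theorems 1 and 4]{hoeffding} gives
\[\Pp\{X=x\}\le\exp\left\{-a\left(x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\right)\right\}\le e^{-a\phi(x,y)}.\]
The last step holds because the expression in parentheses is $\phi(x,y)+\phi(1-x,1-y)$. Thus $\E e^{a\phi(X,y)}\le a+1$ under the uniform law. The function $f(W)=a\max_R\phi(X,y)$ therefore has $\E e^f\le(a+b+1)^{2m+1}$ under that law. The entropy inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ proves the claim.

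For general $\tau$, the measures $\nu_A$ and $\nu_{A\cup A'}$ are the averages of their counterparts on the $\tau$ residue classes. Apply the case $\tau=1$ to each class, and use joint convexity of $\phi$.\qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $P$ be either half of a block $P'$ of length $s_{i+1}$. By Lemma~\ref{lem:ent} and \eqref{eq:phi},
\begin{equation}\label{eq:parent}
\E\rho(\nu_P,\nu_{P'})^2\le\min\{1,\ 2e_i+Cm(i+1)2^{-i}\}\lesssim2^{|i-j|/8}\eps_j.
\end{equation}
For the last step, when $i\le j/2$ we have $2^{|i-j|/8}\eps_j\ge1$, and when $i>j/2$ we have $m(i+1)2^{-i}\lesssim2^{-j/8}\le\eps_j$.

Let $l$ be minimal with $s_l\ge2rn$, so that $1\le2^{l-j}\le8r$. Choose a block $A^*\supseteq A\cup A'$ of length $s_l$, and bisect it repeatedly down to length $\tau$. For a resulting piece $P$ of length $s_i$, apply \eqref{eq:parent} and the triangle inequality in $L^2$ along its ancestors:
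\[\E\rho(\nu_P,\nu_{A^*})^2\lesssim\eps_j\Big(\sum_{i\le i'<l}2^{|i'-j|/16}\Big)^2\lesssim\eps_j\left\{(n/s_i)^{1/8}+r^{1/8}\right\}.\]
The block $A$ is a disjoint union of such pieces, at most two of each length, and fewer than $2\tau$ other points. By convexity of $\rho^2$,
\[\E\rho(\nu_A,\nu_{A^*})^2\lesssim\eps_j\sum_{i:\,s_i\le|A|}\frac{s_i}{|A|}\left\{(n/s_i)^{1/8}+r^{1/8}\right\}+\min\left\{1,\frac{2\tau}{|A|}\right\}.\]
Since $|A|\ge n/r$, the first term is at most $Cr^{1/8}\eps_j$. The second is at most $(2\tau r/n)^{1/8}\lesssim r^{1/8}2^{-j/8}\le r^{1/8}\eps_j$. The same bound holds for $A'$, and the triangle inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:crowd}}

The measures $\mu_t$ and $\mu_{t'}$ differ by at most $|t-t'|/n$ on any set, so $|\mu_t(Q_{t'})-k/n|\le|t-t'|/n$. Applying this at both endpoints of $J(A)$ gives $\mu_t(J(A))\le2s_i/n$ for all $t\in A$, and also for $t=1+\max A$.

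The remaining claim is trivial if $i=j$, so let $L=2^{j-i}\ge2$. For $2\le b\le L$, let $A_b$ be the block of length $bs_i$ whose final $s_i$ times form $A$. It lies in the calibration window for time $1+\max A$. That window has at most $2s_i$ scores in $J(A)$, so
\[\nu_{A_b}(J(A))\le2/b.\]
The nonnegative numbers $D_{b2^i}-D_{(b-1)2^i}-D_{2^i}$, for $2\le b\le L$, sum to $2^j(d_j-d_i)$. One of them, with $b>L/2$, is therefore at most $2^{i+1}(d_j-d_i)$. For this $b$, Lemma~\ref{lem:ent} applied to single intervals gives
\[\E\,\phi\big(\nu_A(J(A)),\nu_{A_b}(J(A))\big)\le2(d_j-d_i)+Cj2^{-i}.\]
Now use the second inequality in \eqref{eq:phi} with $\lambda=\frac12\log L$:
\[\frac{(j-i)\log2}2\,\E\nu_A(J(A))\le2(d_j-d_i)+Cj2^{-i}+4L^{-1/2}.\]
Since $i\ge j/2$, we have $j2^{-i}\lesssim2^{-j/4}\le L^{-1/2}$. Dividing by $j-i$ proves the lemma.\qed

\end{document}
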